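# Sharp Limits for the Smoothing Parameter in Wavelet Inverse Scale Space Denoising

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the wavelet inverse scale space flow of Xu and Osher, which smooths $|u|$ to $\sqrt{u^2+\epsilon}$, and determine how $\epsilon$ must be chosen for worst-case mean squared error. There are $n\to\infty$ orthonormal coefficients in white Gaussian noise, and the flow is stopped when its residual reaches a fixed level (the discrepancy principle). For unit variance and $\epsilon=c(\log n)^2/n$ we find a phase transition at $c_*=(71+17\sqrt{17})/64$. For $c<c_*$ every stopping level loses a power of $n$ on one-sparse signals, and we compute the best exponent. For $c>c_*$ one level gives the minimax rate $s\log(en/s)$ for all sparsities $s$. If $c\to\infty$, no stopping rule does so. If the variance is only known to lie in $[1,1+\delta]$, with $\delta$ small and at least $25\sqrt{(\log n)/n}$, every estimator obeying the discrepancy principle has worst-case risk at least of order $s\log(en/s)+n\delta^2$. The flow attains this bound when $\epsilon$ is a large constant times $\delta^2\log(1/\delta)$. As $\delta\to0$, no other order of $\epsilon$ attains it for all $s$.**

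***Index Terms*— Inverse scale space, wavelet shrinkage, discrepancy principle, early stopping, minimax lower bound, phase transition.**

## I. Introduction

Iterative regularization and inverse scale space methods (cf. [1], [2]) produce a path from a featureless image to the noisy data. The usual way to pick a point on this path is the discrepancy principle, which stops when the residual has the size of the noise.

Xu and Osher [3] applied these methods to wavelet shrinkage. To obtain an ordinary differential equation for the coefficients, they smoothed the absolute value with a parameter $\epsilon>0$. For the resulting flow (W-ISS) they proved that the Bregman distance to the clean image decreases while the residual exceeds the noise. They gave no bound on the squared error, and they left the role and choice of $\epsilon$ open.

One might expect $\epsilon$ to be a numerical device that should be as small as possible. We show that, under the discrepancy principle, it has a unique correct order of magnitude. At that order the flow is optimal up to a constant factor, so no other regularizer can improve its worst-case rate on sparse signals. It also avoids the error of order $\sqrt n$ that is familiar from earlier analyses of residual-based stopping.

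We first recall the flow and the earlier work. We then show that too much smoothing defeats every stopping rule. Next we treat an approximately known noise level, and then an exactly known one, where a critical constant appears. We end with examples. The theorems are proved in the appendix.

## II. Wavelet Inverse Scale Space and the Discrepancy Principle

We identify an image with its $n$ coefficients in an orthonormal wavelet basis, and write $\|\cdot\|$ for the Euclidean norm. The data are
$$f=g+w,\qquad w=\sigma\xi,\qquad \xi\sim N(0,I_n).$$
The nominal variance is $1$. For a nominal variance $\sigma_0^2$, multiply $\epsilon$, the stopping level and all risks by $\sigma_0^2$.

The W-ISS flow [3, Eq. (38)] is
$$\frac{du_j}{dt}=\frac{(u_j^2+\epsilon)^{3/2}}{\epsilon}(f_j-u_j),\qquad u_j(0)=0. \tag{1}$$
Given a deterministic level $\kappa>0$, put
$$R(t)=\|f-u(t)\|^2,\qquad T=\min\{t\ge0:R(t)\le\kappa\},\qquad \hat u=u(T). \tag{2}$$
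Running the rule of [3] with the nominal variance corresponds to $\kappa=n$. Our lower bounds allow any $\kappa$.

More generally, an estimator $\hat u$ *obeys the discrepancy principle* if, for some deterministic $\kappa$,
$$\|f-\hat u\|^2\le\kappa\ \text{ always},\qquad \hat u=0\ \text{ when }\|f\|^2\le\kappa. \tag{3}$$
This covers any path that starts at zero and is stopped as in (2). It also covers minimization of $J(u)$ subject to $\|f-u\|^2\le\kappa$, for any regularizer $J$ whose only minimizer is zero.

Let $\Sigma_s$ be the set of vectors with at most $s$ nonzero entries. Put $\phi(s)=s\log(en/s)$, which increases on $(0,n]$. By Birgé and Massart [4], there is an absolute $c_0>0$ such that, for $\sigma=1$ and every estimator,
$$\sup_{g\in\Sigma_s}\mathbb E\|\hat u-g\|^2\ge c_0\phi(s),\qquad 1\le s\le n. \tag{4}$$
Our upper bounds hold for arbitrary $g$ and use the benchmark
$$Q(g)=\min_{S\ne\emptyset}\Big\{\phi(|S|)+\sum_{j\notin S}g_j^2\Big\}. \tag{5}$$
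We have $\log(en)\le Q(g)\le n$, and $Q\le\phi(s)$ on $\Sigma_s$. Penalized model selection attains risk $O(Q(g))$ [4]. The question is whether the rule (2) can.

The closest earlier results are the following.

- Berk, Plan and Yilmaz [5] showed that soft shrinkage tuned by (2) is not minimax rate optimal on very sparse vectors, whatever $\kappa$ is.
- Blanchard, Hoffmann and Reiß [6], [7] proved oracle inequalities for linear spectral methods stopped by the residual, with a remainder of order $\sqrt n$. For spectral cut-off they showed that this barrier is intrinsic. A misspecified level enters their bound linearly, through $|\kappa-n\sigma^2|$.
- Stankewitz [8] treated orthogonal matching pursuit in the more general regression model. His remainder is linear in the error with which the realized noise energy $\|w\|^2$ is known, and he controls it with an auxiliary estimator of that energy.
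- Optimal rates for related gradient and mirror descent methods are proved in [9], [10]. The stopping times in those guarantees depend on the unknown signal.

For orthonormal denoising, we remove the $\sqrt n$ remainder without estimating $\|w\|^2$. We also replace the linear cost $n\delta$ of a variance error by $n\delta^2$, which is the best possible under (3).

Two ideas in the proofs are borrowed. Balancing two monotone terms at the stopping time follows [6], [7]. Splitting a lower bound into a high level, which hides a signal, and a low level, which fits noise, follows [5].

## III. The Scalar Flow and the Effect of Smoothing

Write $a=\sqrt\epsilon$ and $u_j(t)=U(t,f_j)$. The function $U(t,y)$ is odd in $y$.

**Lemma 1.** *For $y\ge0$, $U(t,y)$ is continuous and nondecreasing in $t$, and $0\le U\le y$. For $t>0$,*
$$y-U\le\min\Big\{\frac1t,\ \frac{y}{1+at}\Big\}, \tag{6}$$
$$U\le\frac{aty}{\sqrt{1-t^2y^2}}\quad\text{if } ty<1. \tag{7}$$

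*Proof.* The value $y$ is an equilibrium of (1), so $U$ increases and stays in $[0,y]$. Since $\partial_tU\ge a(y-U)$, we have $y-U\le ye^{-at}\le y/(1+at)$.

The dual variable $p=U/\sqrt{U^2+\epsilon}$ equals $\int_0^t(y-U)\,dt'$. Hence $t(y-U)\le p\le\min\{1,ty\}$. This completes (6), and (7) follows from $U=ap/\sqrt{1-p^2}$. ∎

Informally, the flow combines a threshold at $1/t$ with multiplication of the small coefficients by about $at$. On pure noise, this linear part lowers $R$ by about $2atn$ and costs only about $(at)^2n$ in error. It can therefore absorb an excess $\Delta$ in the residual at a cost of order $\Delta^2/n$. Hard shrinkage must admit noise spikes and pays $\Delta$.

Shrinkage rules with a linear part were proposed in [11] for signals with a dense component. Here the stopping rule makes such a part necessary even for exactly sparse signals. It must not be too strong, however.

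**Theorem 1.** *Let $\sigma=1$, $n\ge32$, $1\le s\le n/2$ and $\epsilon>0$. There is $g\in\Sigma_s$ such that*
$$\mathbb E\,\inf_{t\ge0}\|u(t)-g\|^2\ge2^{-10}\min\{n,\sqrt{\epsilon ns}\}.$$

The infimum is inside the expectation, so the bound applies even to a stopping rule that knows $g$. In particular, a fixed $\epsilon>0$ costs at least order $\sqrt n$ on one-sparse signals.

## IV. Approximately Known Noise Level

Suppose we know only that $1\le\sigma^2\le1+\delta$. Define
$$\mathcal R_\delta(\hat u,s)=\sup\big\{\mathbb E\|\hat u-g\|^2:\ g\in\Sigma_s,\ 1\le\sigma^2\le1+\delta\big\}.$$

**Theorem 2.** *There are absolute constants $\delta_0,c_1,K_0>0$ such that the following hold when $n\ge2$ and $25\sqrt{(\log n)/n}\le\delta\le\delta_0$. Put $\Lambda=\log(1/\delta)$.*

(1) *Every estimator obeying the discrepancy principle satisfies, for $1\le s\le n$,*
$$\mathcal R_\delta(\hat u,s)\ge c_1\big(\phi(s)+n\delta^2\big).$$

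(2) *Let $K\ge K_0$, $\epsilon=K^2\delta^2\Lambda$ and $\kappa=n(1-\delta)$. For all $g\in\mathbb R^n$ and $\sigma^2\in[1,1+\delta]$, W-ISS satisfies*
$$\mathbb E\|\hat u-g\|^2\le C_K\big(Q(g)+n\delta^2\big),$$
*where $C_K$ depends only on $K$.*

(3) *Let $n\to\infty$ and $\delta\to0$, and run W-ISS with any sequence of levels $\kappa$. If $\epsilon/(\delta^2\Lambda)\to0$, then*
$$\mathcal R_\delta(\hat u,1)\ge n\delta^{1+o(1)}.$$
*If $\epsilon/(\delta^2\Lambda)\to\infty$, then $\mathcal R_\delta(\hat u,s)/(\phi(s)+n\delta^2)\to\infty$ for $s=\lceil n\delta^2/\Lambda\rceil$.*

Thus the price of the discrepancy principle is of order $n\delta^2$. For W-ISS to pay only this price at every sparsity, $\sqrt\epsilon$ must be of the order of the relative uncertainty $\delta$ times $\sqrt{\log(1/\delta)}$.

## V. Exactly Known Noise Level and the Critical Constant

Now let $\sigma=1$. The noise energy still fluctuates, and the scale that matters for the expected error is
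$$m=\sqrt{2n\log n}.$$
For $x\ge0$ define
$$h(x)=\max_{0\le z\le x}\tfrac12(x+z)^2(1+x^2-z^2). \tag{8}$$
Substituting $z=xv$ shows that $h$ is continuous and strictly increasing, with $h(0)=0$.

The derivative in $z$ of the expression in (8) has the sign of $1+x^2-xz-2z^2$. So $h(x)=2x^2$ for $x^2\le1/2$. For $x=1$ the maximum is at $z=(\sqrt{17}-1)/4$, which gives
$$c_*:=h(1)=\frac{71+17\sqrt{17}}{64}\approx2.2046.$$
For $0\le c\le c_*$ put
$$\rho(c)=\frac{1-x^2}{2},\qquad\text{where }h(x)=c.$$
Then $\rho(c)=1/2-c/4$ for $c\le1$, and $\rho$ decreases strictly to $\rho(c_*)=0$.

**Theorem 3.** *Let $\sigma=1$ and $\epsilon=c_n(\log n)^2/n$, where $c_n>0$ and $c_n\to c\in[0,\infty]$. Then W-ISS has the following properties.*

(1) *If $c\le c_*$, then, uniformly in $1\le s\le n$,*
$$\inf_{\kappa>0}\ \sup_{g\in\Sigma_s}\mathbb E\|\hat u-g\|^2=n^{o(1)}\max\{s,\ n^{\rho(c)}\}.$$

(2) *If $c_*<c<\infty$, choose $x>1$ with $h(x)<c$ and let $\kappa=n-xm$. For all large $n$ and all $g\in\mathbb R^n$,*
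$$\mathbb E\|\hat u-g\|^2\le C_{c,x}\,Q(g).$$

(3) *If $c=\infty$, no stopping rule has worst-case risk $O(\log n)$ on $\Sigma_1$.*

The function $h$ comes from two competing failures at the level $n-xm$. Unusually low noise energy stops the flow at once and erases a spike. Unusually high noise energy, near $n+zm$, keeps the flow running until noise coefficients cross the threshold. Both failures can be made negligible when $c>c_*$, but not when $c<c_*$.

**Remark.** *The lower bounds in Theorem 3(1) and the first half of Theorem 2(3) do not use continuity in $t$. With $a=0$ they also apply to soft and hard shrinkage with threshold $1/t$ chosen by (2), in agreement with [5]. These bounds concern a fixed residual level. They do not apply to rules that also consult the elapsed time, or to Bregman iteration with a coarse step.*

## VI. Examples

Consider a piecewise constant signal of dyadic length $n$ with at most $k$ jumps, $k\ge1$. It has at most $1+k\log_2n$ nonzero Haar coefficients, so Theorem 3(2) gives risk $O(k\log^2n)$.

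The lower bound $n^{\rho(c)-o(1)}$ is proved using only zero and a multiple of one basis vector, which may be the constant one. It therefore holds on this class too. For fixed $k$ and the best level, lowering $c$ from $3$ to $1$ raises the worst-case risk from $O(\log^2n)$ to $n^{1/4+o(1)}$.

The experiments in [3] have $\sigma=30$ and $n=128^2$ or $256^2$. The critical values $c_*\sigma^2(\log n)^2/n$ are about $11.4$ and $3.7$, comparable to the value $\epsilon=10$ tried there. Our results are asymptotic and worst-case, and do not predict the best $\epsilon$ for a particular image. Indeed, $\epsilon=0.01$ gave the higher SNR on the first of those images.

## VII. Conclusion

For orthonormal Gaussian denoising with a fixed stopping level, the smoothing parameter decides whether W-ISS is rate optimal on sparse signals. The correct order is $\delta^2\log(1/\delta)$ for variance uncertainties in the range of Theorem 2, and $(\log n)^2/n$ for known variance. With a large enough constant, the flow matches the lower bound for all discrepancy methods in the first case and for all estimators in the second.

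At $c=c_*$ we have determined the risk only up to a factor $n^{o(1)}$. We have not optimized the constants in the upper bounds, and redundant transforms such as cycle spinning are not covered.

## Appendix: The Proofs of Theorems 1–3

### A. Preliminary estimates

For a chi-squared variable $X_k$ with $k$ degrees of freedom, [12, Lemma 1] gives
$$\mathbb P(X_k\ge2k+3v)\le e^{-v}\ \ (v>0),\qquad \mathbb P(|X_k-k|\ge kv)\le2e^{-kv^2/8}\ \ (0<v<1). \tag{9}$$
Cramér's moderate deviation theorem [13, Ch. VIII] gives, for fixed $z>0$ and $k\in\{n-1,n\}$,
$$\mathbb P\big(\pm(X_k-n)\ge(z+o(1))m\big)=n^{-z^2/2+o(1)}. \tag{10}$$
We also use $\mathbb P(|\xi_1|>\theta)\le e^{-\theta^2/2}$. As $\theta\to\infty$, both this probability and $\mathbb E[\xi_1^2\mathbf 1_{|\xi_1|>\theta}]$ equal $e^{-(1+o(1))\theta^2/2}$.

Fix $g$ and a minimizer $S$ in (5). Write $Q=Q(g)$, $s=|S|$, $L=\log(en/s)$ and $A=50$. Assume $\sigma^2\le2$. Let $G$ be the event that
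$$\sum_{j\in I}w_j^2\le A\phi(|I|)\ \text{ for all }I\ne\emptyset,\qquad \Big|\sum_{j\notin S}w_jg_j\Big|\le AQ.$$
There are at most $e^{\phi(k)}$ sets of size $k$. By (9) with $v=7\phi(k)$, the first condition fails with probability at most $\sum_ke^{-6\phi(k)}\le n^{-5}$. The sum in the second condition is Gaussian with variance at most $2Q$, and $Q\ge\log n$. Hence $\mathbb P(G^c)\le2n^{-5}$.

Put $H(\theta)=\sum_jw_j^2\mathbf 1_{|w_j|>\theta}$. On $G$ we have $\max_jw_j^2\le A\log(en)$. Moreover, for real $k\in(0,n]$,
$$H(\theta)\le A\phi(k)\quad\text{if }\theta^2\ge A\log(en/k). \tag{11}$$
Indeed, if exactly $i\ge1$ of the $|w_j|$ exceed $\theta$, then $i\theta^2<A\phi(i)$, which forces $i<k$.

Let $\ell(t)=\|u(t)-g\|^2$. We always have $\ell(T)\le2\kappa+2\|w\|^2$. So for $\kappa\le n$, by Cauchy–Schwarz, an event of probability $O(n^{-4})$ contributes $O(1/n)$ to the risk. We discard such events in the upper bounds.

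With $r_j=f_j-u_j(t)$, define
$$V(t)=\sum_{j\in S}r_j^2,\qquad D(t)=\sum_{j\notin S}(f_j^2-r_j^2),\qquad N(t)=\sum_{j\notin S}u_j(t)^2,$$
and put $Y=\sum_{j\notin S}f_j^2$ and $W=Y-\kappa$. Then $V$ is nonincreasing, $D$ and $N$ are nondecreasing, $N\le D$, and
$$R(t)-\kappa=W-D(t)+V(t). \tag{12}$$

**Lemma 2.** *On $G$, for all $t>0$ and with an absolute constant $C$,*
$$\big|Y-\|w\|^2\big|\le4AQ,\qquad V(t)\le s/t^2, \tag{13}$$
$$\big(1-(1+at)^{-2}\big)Y\le D(t)\le3atY+4Q+4H\big(\tfrac1{4t}\big), \tag{14}$$
$$N(t)\le2a^2t^2Y+4Q+4H\big(\tfrac1{4t}\big), \tag{15}$$
$$\ell(T)\le2V(T)+2N(T)+CQ, \tag{16}$$
$$\ell(T)\le C\Big(Q+\big|\|w\|^2-\kappa\big|+an/\sqrt L\Big). \tag{17}$$

*Proof.* Expanding $Y$ and using $G$ gives the first part of (13). The second part and the lower bound in (14) follow from (6).

If $t|f_j|\le1/2$, then (7) gives $|u_j|\le(2/\sqrt3)at|f_j|$, and we have $f_j^2-r_j^2\le2|u_jf_j|$. If $t|f_j|>1/2$, both $u_j^2$ and $f_j^2-r_j^2$ are at most $f_j^2$. Considering the larger of $|g_j|$ and $|w_j|$ shows that in this case
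$$f_j^2\le4g_j^2+4w_j^2\mathbf 1_{|w_j|>1/(4t)}.$$
Summing over $j\notin S$ proves (14) and (15).

For (16), bound $(u_j-g_j)^2$ by $2w_j^2+2r_j^2$ on $S$, and by $2u_j^2+2g_j^2$ off $S$.

For (17), let $t_0=1/(4\sqrt{AL})$. By (11), (13), (14) and $Y\le5An$, both $V(t_0)$ and $D(t_0)$ are at most $C(Q+an/\sqrt L)$.

- If $T\le t_0$, then $D(T)\le D(t_0)$, and (12) gives $V(T)\le D(T)-W$.
- If $T>t_0$, then $V(T)\le V(t_0)$. Continuity gives $R(T)=\kappa$, so $D(T)=V(T)+W$.

In both cases $V(T)+D(T)\le2\max\{V(t_0),D(t_0)\}+|W|$. Now apply (13), (16) and $N\le D$. ∎

### B. Proof of Theorem 1

Put $M=\min\{n,a\sqrt{ns}\}$, $\mu=\sqrt{M/s}$ and $t_*=\min\{1/(2\mu),1/(4a)\}$. Let $g_j=\mu$ for $j\le s$ and $g_j=0$ otherwise.

Consider the event that $\xi_j\le0$ for at least $s/2$ indices $j\le s$, and the event $\sum_{j>s}\xi_j^2\ge n/4$. They are independent. Each has probability at least $1/2$, the first by symmetry and the second by Chebyshev's inequality. Suppose both hold.

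For $t\le t_*$, (7) gives $u_j\le\mu/2$ whenever $f_j\le\mu$. Thus $\ell(t)\ge M/8$.

For $t\ge t_*$, (6) gives $|u_j|\ge at_*|\xi_j|/2$ for $j>s$. Thus
$$\ell(t)\ge\frac{n(at_*)^2}{16}=\frac1{16}\min\Big\{\frac{a^2ns}{4M},\frac n{16}\Big\}\ge\frac M{256}.$$
Hence $\inf_t\ell(t)\ge M/256$ with probability at least $1/4$. ∎

### C. Proof of Theorem 2

**(1)** By (4) it suffices to prove a lower bound of order $n\delta^2$ on $\Sigma_1$.

(i) Suppose $\kappa\ge n+n\delta/2$. Take $\sigma=1$ and $g=\sqrt{n\delta/4}\,e_1$. Then $\|f\|^2$ has mean $n+n\delta/4$ and variance at most $3n$. So $\mathbb P(\|f\|^2>\kappa)\le48/(n\delta^2)\le1/2$. By (3), the risk is at least $n\delta/8$.

(ii) Suppose $\kappa<n+n\delta/2$. Take $\sigma^2=1+\delta$ and $g=0$. Chebyshev's inequality gives
$$\mathbb P(\|w\|^2\ge n+3n\delta/4)\ge1-128/(n\delta^2)\ge1/2. \tag{18}$$
On this event (3) yields $\|\hat u\|^2\ge(\|w\|-\sqrt\kappa)^2\ge n\delta^2/128$.

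**(2)** Take $K_0=80\sqrt A$, and note that $a=K\delta\sqrt\Lambda$. We work on $G\cap\{|\|\xi\|^2-n|\le n\delta/4\}$, whose complement has probability $O(n^{-4})$ by (9). There
$$3n\delta/4\le\|w\|^2-\kappa\le3n\delta.$$
Let $\gamma\in(0,1)$ be a small constant depending on $K$.

(i) Suppose $Q\ge\gamma n\delta$. If $s\le n\delta$, then $L\ge\Lambda$ and $an/\sqrt L\le Kn\delta$. If $s>n\delta$, then $an/\sqrt L\le K\phi(n\delta)\le KQ$. In both cases (17) gives $\ell(T)\le C_KQ$.

(ii) Suppose $Q<\gamma n\delta$. Then $s<n\delta$, so $s\Lambda\le Q$. For small $\gamma$ and $\delta_0$, (13) gives
$$n\delta/2\le W\le4n\delta,\qquad n/2\le Y\le2n.$$
Put $t_1=\delta/(24a)$ and $t_2=10\delta/a$. For $t\le t_2$ we have $(4t)^{-2}\ge4A\Lambda\ge A\log(e/\delta^3)$. So (11) with $k=n\delta^3$ gives $H(1/(4t))\le4An\delta^2$. By (13) and (14), again for small $\gamma$ and $\delta_0$,
$$D(t_1)\le n\delta/4+4Q+16An\delta^2<n\delta/2,$$
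$$D(t_2)\ge5n\delta,\qquad V(t_2)\le V(t_1)\le576K^2Q<n\delta.$$
By (12), $t_1<T\le t_2$. Then (15) and (16) give
$$\ell(T)\le2V(t_1)+2N(t_2)+CQ\le C_K(Q+n\delta^2).$$

**(3)** Suppose $\epsilon=o(\delta^2\Lambda)$. If $\kappa\ge n+n\delta/2$, case (i) of part (1) gives the bound. Otherwise take $g=0$ and $\sigma^2=1+\delta$. Fix $\eta\in(0,1/5)$ and put
$$\theta=(1+\eta)\sqrt{2\Lambda},\qquad 1/t=(1+2\eta)\sqrt{2\Lambda}.$$
By (7),
$$0\le\|w\|^2-R(t)\le C_\eta\,at\|w\|^2+H(\theta).$$
Here $at=o(\delta)$ and $\mathbb EH(\theta)=n\delta^{(1+\eta)^2+o(1)}$. So the right side has expectation $o(n\delta)$. By Markov's inequality and (18), $R(t)>\kappa$ with probability tending to one, and then $T\ge t$.

In that case (6) gives $|\hat u_j|\ge1$ whenever $|w_j|\ge1+1/t$. The number of such $j$ is binomial with mean $n\delta^{(1+2\eta)^2+o(1)}$. This mean diverges, because $\delta\ge n^{-1/2}$ and $(1+2\eta)^2<2$. The number therefore exceeds half its mean with probability tending to one. As $\eta$ is arbitrary, the first claim follows.

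Suppose next that $\epsilon/(\delta^2\Lambda)\to\infty$, and let $s=\lceil n\delta^2/\Lambda\rceil$. Since $n\delta^2\ge\Lambda$, we have $\phi(s)=O(n\delta^2)$. On the other hand,
$$\frac{\min\{n,\sqrt{\epsilon ns}\}}{n\delta^2}\ge\min\Big\{\delta^{-2},\sqrt{\frac{\epsilon}{\delta^2\Lambda}}\Big\}\to\infty.$$
Theorem 1 completes the proof. ∎

### D. Proof of Theorem 3

Part (3) is Theorem 1 with $s=1$. We prove one lower bound and one upper bound, which together give parts (1) and (2).

**Lower bound.** Let $c<c_*$, and fix $x\in(0,1)$ with $h(x)>c$. We show that, uniformly in $\kappa$,
$$\sup_{g\in\Sigma_1}\mathbb E\,\ell(T)\ge n^{(1-x^2)/2-o(1)}. \tag{19}$$

(i) Suppose $\kappa\ge n-xm$. Take $g=n^{1/4}e_1$. By (10), the event
$$|\xi_1|\le1,\qquad\sum_{j\ge2}\xi_j^2\le n-xm-4\sqrt n$$
has probability $n^{-x^2/2+o(1)}$. On it $\|f\|^2\le\kappa$, so $\hat u=0$ and $\ell(T)=\sqrt n$. This gives (19).

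(ii) Suppose $\kappa<n-xm$. Take $g=0$. By (8) and continuity, there is $z\in(0,x)$ such that
$$b=\tfrac12(1+x^2-z^2)>\tfrac12,\qquad\sqrt{c/b}<x+z.$$
Put $\tau=\sqrt{2b\log n}$ and $t=1/\tau$, so that $2atn=\sqrt{c_n/b}\;m$. Choose $\beta\in(0,1)$ with $\beta^2b=1/2+2\alpha$ for some $\alpha>0$.

Let $E$ be the event that
$$\|\xi\|^2\le n+5m,\qquad\sum_j\xi_j^4\le4n,\qquad H(\beta\tau)\le\sqrt n.$$
Each condition fails with probability $O(n^{-4})$. For the first, use (9). For the second, the centered sum has eighth moment $O(n^4)$. For the third, the number of $|\xi_j|$ above $\beta\tau$ is binomial with mean at most $n^{1/2-2\alpha}$. By Chernoff's bound it exceeds $n^{1/2-\alpha}$ with probability $O(n^{-4})$, and on $G$ every $\xi_j^2$ is at most $A\log(en)$.

For $|y|\le\beta\tau$, (7) gives $y^2-(y-U)^2\le2aty^2(1+C_\beta t^2y^2)$. Hence on $E$,
$$\|\xi\|^2-R(t)\le2at(n+5m)+8C_\beta at^3n+\sqrt n=\big(\sqrt{c/b}+o(1)\big)m.$$
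Now let
$$E_j=\Big\{|\xi_j|\ge\tau+1,\ \sum_{i\ne j}\xi_i^2\ge n+zm\Big\}.$$
On $E\cap E_j$ we have $R(t)>n-xm>\kappa$ for large $n$. So $T\ge t$, and (6) gives $|\hat u_j|\ge1$. By independence and (10),
$$\mathbb P(E_j)=n^{-b-z^2/2+o(1)}=n^{-(1+x^2)/2+o(1)},$$
which dominates $\mathbb P(E^c)$. Summing $\mathbb P(E\cap E_j)$ over $j$ proves (19).

Letting $x$ decrease to $h^{-1}(c)$ and using (4) gives the lower bound in part (1). For $c=c_*$, (4) alone suffices.

**Upper bound.** Let $c<\infty$, fix $x\ge0$, and put
$$\kappa=n-xm,\qquad Z=(\|\xi\|^2-n)/m.$$
By (9) we may work on $G'=G\cap\{|Z|\le5\}$.

If $s\le n^{3/4}$, then $L\ge\frac14\log n$ and $an/\sqrt L\le Cm$. Otherwise $an\le Cs\le CQ$. Thus (17) gives
$$\ell(T)\le C(Q+m)\quad\text{on }G'. \tag{20}$$
This proves the upper bound in part (1) when $c=0$.

Now let $c>0$, $x>0$ and $h(x)<c$. Take $0<\eta<\min\{x/3,1/4\}$ so small that $\eta^2<c/(20A)$ and
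$$(1-2\eta)^2c\ge\tfrac12(x+z+2\eta)^2(1+x^2-z^2)\quad\text{for all }z\in[0,x]. \tag{21}$$
We claim that, uniformly in $g$,
$$\mathbb E\,\ell(T)\le CQ+n^{(1-(x-3\eta)^2)/2+o(1)}, \tag{22}$$
where constants may now depend on $c$, $x$ and $\eta$.

By (20) we may assume $Q<\gamma m$ for a small constant $\gamma$. Then $s\le n^{3/4}$ for large $n$, so $s\log n\le4Q$. For $\eta\le v\le2x+2\eta$ put
$$t_v=\frac{vm}{2an},\qquad\text{so that}\qquad t_v^{-2}=\frac{2c_n\log n}{v^2}.$$
For small $\gamma$ and large $n$, (13) and (14) give on $G'$
$$Y=n+O(m),\qquad|W-(x+Z)m|\le\eta m/4,$$
$$V(t_v)\le CQ\le\eta m/4,\qquad D(t_v)\ge(v-\eta/4)m. \tag{23}$$

(i) *The flow does not stop too early.* Our choice of $\eta$ gives $(4t_\eta)^{-2}\ge A\log(en)$ for large $n$, so $H(1/(4t_\eta))=0$ on $G'$. Then (14) gives $D(t_\eta)\le2\eta m$. If $Z\ge-x+3\eta$, this is less than $W$. By (12), $T>t_\eta$, and so $V(T)\le CQ$.

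(ii) *The flow does not stop too late.* Let $z$ range over the finite set $\{0,\eta,2\eta,\dots\}\cap[0,x]$, and put
$$B_0=G'\cap\{-x+3\eta\le Z\le\eta\},\qquad B_z=G'\cap\{z<Z\le z+\eta\}\quad(z>0).$$
Let $v=x+z+2\eta$. On $B_z$, the estimates above give $W+V(t_v)\le(v-\eta/2)m<D(t_v)$. So $T\le t_v$. By (16) and step (i),
$$\ell(T)\le CQ+2N(t_v)\quad\text{on }B_z.$$

(iii) *The admitted noise.* Put $\tau=1/t_v$ and $\theta=(1-2\eta)\tau$. Each index $j\notin S$ falls into one of the following cases at time $t_v$.

- If $|f_j|\le(1-\eta)\tau$, then (7) gives $u_j^2\le(at_v)^2f_j^2/\eta$.
- If $|f_j|>(1-\eta)\tau$ and $|\xi_j|\le\theta$, then $|g_j|\ge\eta\tau\ge\eta|\xi_j|$. So $u_j^2\le(1+1/\eta)^2g_j^2$.
- Otherwise $|\xi_j|>\theta$, and $u_j^2\le2g_j^2+2\xi_j^2$.

Since $(at_v)^2Y=O(\log n)=O(Q)$, we obtain $N(t_v)\le CQ+2H(\theta)$.

For $z>0$, on $B_z$ we have $\xi_j^2\le A\log(en)$ and $\sum_{i\ne j}\xi_i^2\ge n+zm-A\log(en)$ for every $j$. By independence and (10),
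$$\begin{aligned}
\mathbb E[H(\theta)\mathbf 1_{B_z}]&\le nA\log(en)\,e^{-\theta^2/2}\,n^{-z^2/2+o(1)}\\
&=n^{1-(1-2\eta)^2c/v^2-z^2/2+o(1)}.
\end{aligned}$$
The same bound holds for $z=0$, where the event on the other coordinates is dropped. By (21), the exponent is at most $(1-x^2)/2+o(1)$.

(iv) *The remaining event.* On $G'\setminus\bigcup_zB_z$ we have $|Z|\ge x-3\eta$. By (10) and (20), and since $Q<\gamma m$, this event contributes at most $Cm\,n^{-(x-3\eta)^2/2+o(1)}$ to the risk. Adding the finitely many contributions proves (22).

If $0<c\le c_*$, take $x$ arbitrarily close to $h^{-1}(c)$ from below and $\eta$ arbitrarily small. Since $Q\le k\log(en)$ on $\Sigma_k$, (22) gives the upper bound in part (1).

If $c>c_*$ and $x>1$, choose $\eta$ so that also $x-3\eta>1$. The last term of (22) then tends to zero, while $Q\ge1$. This proves part (2). ∎
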